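# Matching lower bounds for conditionally Gaussian vectors with bounded covariance fluctuations, and an application to neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celli and Peccati (2025) gave dimension-dependent upper bounds on the relative entropy, the total variation distance and the 2-Wasserstein distance between a conditionally Gaussian law and a Gaussian law. We find the exact order of these quantities in whitened coordinates, uniformly in the dimension $d$, when the deviation of the conditional covariance has operator norm at most $1/100$ and bounded Hilbert–Schmidt norm. In particular, Pinsker's inequality can be reversed in this class. For centered deviations in the class, we find the best upper and lower bounds in terms of second moments, when these are small. An example from finite geometry shows that the two bounds can differ by a factor of order $d^{1/4}$. Hence the fourth cumulant does not determine the order of the distance. In the complex circular case it controls the distance with the sharp exponent $3/4$. Finally, we consider linear observations of a shallow convolutional network with $P$ patches. The leading constant in the total variation rate grows by at most a factor of order $\sqrt P$ when a second output is observed, and this factor is attained.

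## 1 Introduction and statement of the main results

### 1.1 Overview

Let $A$ be a random positive semi-definite $d\times d$ matrix, and let $F$ have law $\mathcal N_d(0,A)$ given $A$. Such an $F$ is called *conditionally Gaussian*. Let $G\sim\mathcal N_d(0,K)$ with $K$ invertible. Throughout, $\|\cdot\|$ is the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor. Celli and Peccati [CP] proved that
$$
\max\{d_{TV}(F,G),W_2(F,G)\}\le C(d,K)\Big(\|\mathbb EA-K\|+\mathbb E\big[\|A-K\|^8\big]^{1/4}\Big).\tag{1.1}
$$
They estimate a relative entropy on the event that $A$ is close to $K$, and then apply the inequalities of Pinsker and Talagrand. For Gaussian neural networks of width $n$, under a non-degeneracy condition, this gives the rate $1/n$.

We ask how far (1.1) can be improved, and whether anything is lost by passing through the entropy. The answers are summarized below.

**Theorem 1 (Informal version of Theorems 2–4).** *Suppose that $A$ stays close to $K$ in the sense of Assumption 1. Up to dimension-free constants, $d_{TV}(F,G)^2$ and the relative entropy $D(F\|G)$ both equal an explicit expected determinant minus one. A similar formula holds for $W_2$. In contrast, two matrices $A$ with mean $K$ and the same second moments can give distances of orders $d^{-1}$ and $d^{-3/4}$.*

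### 1.2 Main abstract bounds

Set
$$
\Delta:=K^{-1/2}(A-K)K^{-1/2},\qquad W(F,G):=W_2(K^{-1/2}F,K^{-1/2}G),
$$
and let $\Delta'$ be an independent copy of $\Delta$.

**Assumption 1.** Almost surely, $\|\Delta\|_{op}\le 1/100$ and $\|\Delta\|\le R$.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $R$, and $a\asymp b$ if $a\lesssim b\lesssim a$. When $R$ is specified or plays no role, the constants are absolute. They never depend on $d$, on $K$ or on the law of $A$.

**Theorem 2.** *Under Assumption 1, define*
$$
\Psi(t):=\mathbb E\big[\det(I-t\Delta\Delta')^{-1/2}\big]-1,\qquad t\in[0,1].
$$
*Then*
$$
d_{TV}(F,G)^2\asymp D(F\|G)\asymp\Psi(1),\qquad W(F,G)^2\asymp\int_0^1\Psi(t)\,\frac{dt}{t}.
$$

The number $\Psi(1)$ is the $\chi^2$-divergence, so the upper bounds are routine. The content of the theorem lies in the lower bounds.

**Remark 1.** For arbitrary $A$, replacing $\Delta$ by $\Delta\mathbf 1_{\{\|\Delta\|\le1/100\}}$ changes $d_{TV}$ by at most
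$$\mathbb P(\|\Delta\|>1/100)\le10^{16}\,\mathbb E\|\Delta\|^8 .$$
Theorem 2 therefore gives the order of $d_{TV}$ for every conditionally Gaussian vector, up to this additive error. When $K=I$, the error is at most a constant times the fourth power of the last term of (1.1).

**Remark 2.** Dependence on $R$ is necessary. Let $\Delta$ equal $0$ or $I/100$ with equal probabilities. As $d\to\infty$, the set $\{\|x\|^2>1.005\,d\}$ has probability tending to $1/2$ under $K^{-1/2}F$ and to $0$ under $K^{-1/2}G$. Hence $D(F\|G)\to\infty$, while $d_{TV}\le1$. We have not optimized the number $1/100$, and we do not know whether it can be raised to $1/2$.

### 1.3 Optimal bounds in terms of moments

From now on, $\rho$ denotes any one of $d_{TV}(F,G)$, $\sqrt{D(F\|G)}$ and $W(F,G)$. Define
$$
\Sigma_{ijkl}:=\mathbb E[\Delta_{ij}\Delta_{kl}],\qquad \kappa_{ijkl}:=\Sigma_{ijkl}+\Sigma_{ikjl}+\Sigma_{iljk}.\tag{1.2}
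$$
We also regard $\Sigma$ as the positive operator $X\mapsto\mathbb E[\langle\Delta,X\rangle\Delta]$, whose trace is $\mathbb E\|\Delta\|^2$. If $\mathbb E\Delta=0$, then $\kappa$ is the fourth cumulant tensor of $K^{-1/2}F$.

**Theorem 3.** *(a) Under Assumption 1,*
$$
\|\mathbb E\Delta\|+\|\kappa\|\ \lesssim\ \rho\ \lesssim\ \|\mathbb E\Delta\|+\|\Sigma\|.\tag{1.3}
$$
*(b) Let $\Sigma$ be any positive semi-definite operator on the symmetric matrices with $\operatorname{tr}\Sigma\le10^{-5}$. There are centered random matrices $\Delta^-$ and $\Delta^+$, with values in the range of $\Sigma$, with $\|\Delta^\pm\|\le1/100$ and with second moment tensor $\Sigma$, for which respectively $\rho\asymp\|\kappa\|$ and $\rho\asymp\|\Sigma\|$.*

Thus neither side of (1.3) can be improved for any such $\Sigma$. Since $\|\Sigma\|\le\operatorname{tr}\Sigma$, the truncation in Remark 1 also gives
$$d_{TV}(F,G)\lesssim\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2$$
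for every square-integrable $A$, with an absolute constant.

The next theorem compares the two sides of (1.3). Call $\Delta$ *circular* if $d$ is even and $\Delta$ is almost surely $\mathbb C$-linear on $\mathbb R^d=\mathbb C^{d/2}$. Equivalently, $K^{-1/2}F$ is conditionally a circularly symmetric complex Gaussian vector.

**Theorem 4.** *In (a)–(c), suppose that Assumption 1 holds and that $\mathbb E\Delta=0$.*

*(a) If $\Delta=\Delta_0\oplus\dots\oplus\Delta_0$ has at least two equal blocks, then $\rho\asymp\|\kappa\|\asymp\|\Sigma\|$.*

*(b) In general, $\rho\lesssim\min\{\|\kappa\|^{1/2},\,d^{1/2}\|\kappa\|\}$.*

*(c) If $\Delta$ is circular, then $\rho\lesssim\min\{\|\kappa\|^{3/4},\,d^{1/4}\|\kappa\|\}$.*

*(d) Let $d=2q^2$, with $q\ge2$ a power of two. There are centered circular $\Delta^\pm$, with $\|\Delta^\pm\|\le1/100$ and the same $\Sigma$, such that $\|\kappa\|\asymp d^{-1}$ and*
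$$
\rho\asymp d^{-1}\ \text{ for }\Delta^-,\qquad \rho\asymp d^{-3/4}\ \text{ for }\Delta^+ .
$$
*In particular, both exponents in (c) are optimal.*

In a fixed Wiener chaos, the third and fourth cumulants give the exact order of the total variation distance [NP]. Our vectors have no third cumulant. Part (d) shows that the analogous statement, true in each fixed dimension by (b) and (1.3), fails by a power of $d$ as the dimension grows.

**Remark 3.** Without circularity, the best exponent $\theta$ in $\rho\lesssim\|\kappa\|^\theta$ lies in $[1/2,3/4]$, and we do not determine it. The question is tied to Hurwitz's problem on sums of squares [Sh]. Suppose that $\|x\|^2\|y\|^2$, with $x,y\in\mathbb R^m$, is a sum of $r$ squares of real bilinear forms. Let $B_i$ be their symmetric $2m\times2m$ matrices. Then $\Sigma=\sum_iB_i\otimes B_i$ satisfies $\operatorname{tr}\Sigma=m^2/2$, $\|\kappa\|\le3m$ and $\|\Sigma\|\ge r^{-1/2}\operatorname{tr}\Sigma$. After rescaling, Theorem 3(b) shows that an admissible exponent $\theta$ forces $r\gtrsim m^{2\theta}$.

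### 1.4 Application to convolutional neural networks

The network bounds of [CP] are stated for one output, and a remark there extends them to several outputs with different constants. We determine how different the true constants can be for a shallow network with shared weights. For an input $x=(x_1,\dots,x_P)$ made of $P$ patches in $\mathbb R^{n_0}$, let
$$
z_i(x)=\frac1{\sqrt n}\sum_{j=1}^n\sum_{p=1}^PW_{ijp}\,\sigma(\langle w_j,x_p\rangle+b_j),\qquad i=1,2.
$$
Here $W_{ijp}\sim\mathcal N(0,1)$, $w_j\sim\mathcal N_{n_0}(0,I)$ and $b_j\sim\mathcal N(0,C_b)$ are independent, and $\sigma$ is measurable and polynomially bounded. The case $P=1$ is a fully connected network without output bias.

An *observation* $\Lambda$ assigns to a function $d$ fixed finite linear combinations of its values. Let $F_i=\Lambda z_i$. Its covariance $K$ does not depend on $n$, and we assume it invertible. Let $G_1,G_2\sim\mathcal N_d(0,K)$ be independent.

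**Theorem 5.** *The limits*
$$
c_1:=\lim_{n\to\infty} n\,d_{TV}(F_1,G_1),\qquad c_2:=\lim_{n\to\infty} n\,d_{TV}\big((F_1,F_2),(G_1,G_2)\big)
$$
*exist, and $c_1\le c_2\lesssim\sqrt P\,c_1$. For $\sigma=\tanh$, $C_b=0$ and every $P\ge4$, there is an observation with $c_2\gtrsim\sqrt P\,c_1>0$. The implicit constants are absolute.*

### 1.5 Literature review

**Neural networks.** The rate $1/n$ is due to Favaro, Hanin, Marinucci, Nourdin and Peccati [FHMNP] in dimension one, where they also give a lower bound. Trevisan [Tr] obtained it for multivariate Wasserstein distances, and [CP] for multivariate total variation. The closest later work is that of Celli [Ce], who studies truncations of the expansion in Lemma 1. The upper bounds there depend on the dimension, and the lower bounds use a single diagonal entry of $A$.

**Distances between Gaussian mixtures.** For deterministic $A$, the order of $d_{TV}$ was found by Devroye, Mehrabian and Reddad [DMR]. Mixtures of two components with a common covariance are treated in [DMPR]. For location mixtures with bounded means, Jia, Polyanskiy and Wu [JPW] compare relative entropy with squared Hellinger distance. Lee and Ma [LM] make this comparison dimension-free and include $\chi^2$. Total variation behaves differently: Jung and Gao [JG] show that it is not comparable to the Hellinger distance between two location mixtures. Theorem 2 concerns covariance mixtures with any number of components, compared with one Gaussian. We know of no earlier matching dimension-free lower bound in this setting.

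**Methods.** Computing $\chi^2$ from two copies of the mixing variable is classical [IS]. Lemma 4 follows the contraction approach of Nualart and Peccati [NuP], but must be uniform in the order of the chaos and has no smallness assumption on one-index contractions. The trace comparison in Lemma 3 is in the spirit of [Pi].

Theorem 4(c)–(d) was suggested by results on the positive and negative square energies of graphs. There, triangle counting gives an inequality [RST, Zh], and generalized quadrangles show that it is sharp [EL]. Our example uses the classical elliptic quadric and the standard correspondence between Pauli matrices and symplectic geometry; see e.g. [SLP].

### 1.6 Structure of the paper

Section 2 collects preliminaries. Theorem 2 is proved in Section 3, and Theorems 3 and 4 in Section 4. The Appendix contains the proof of Theorem 5 and of the two lemmas stated in Section 3.

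## 2 Preliminaries

By a linear change of variables, we assume that $K=I$ unless stated otherwise. Let $\gamma=\mathcal N_d(0,I)$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$.

### 2.1 Results on distances and Wiener chaos

For a symmetric tensor $v$ of order $n$, let $I_n(v)$ be the associated element of the $n$th Wiener chaos. Thus $\|I_n(v)\|_2^2=n!\|v\|^2$ and $e^{\langle y,x\rangle-\|y\|^2/2}=\sum_nI_n(y^{\otimes n})/n!$. We use the following known facts, in which $f\in L^2(\gamma)$ is a probability density.

* **(P1)** *Hypercontractivity* [Ja]: $\|I_n(v)\|_4\le3^{n/2}\|I_n(v)\|_2$.
* **(P2)** *Meyer's inequality* [Nu, Section 1.5]: if $Y=\sum_n Y_n$ is the chaos decomposition of a polynomial, then $\|\nabla Y\|_4\le C\|\sum_n\sqrt n\,Y_n\|_4$, with $C$ absolute.
* **(P3)** *Pinsker's inequality*, together with $\log f\le f-1$: $2d_{TV}(f\gamma,\gamma)^2\le D(f\gamma\|\gamma)\le\|f-1\|_2^2$.
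* **(P4)** [Pe, Theorem 1]: $W_2(f\gamma,\gamma)\le2\sup\{\int\varphi\,(f-1)\,d\gamma:\|\nabla\varphi\|_2\le1\}$.
* **(P5)** *Displacement convexity* [Vi, Theorem 17.15, with $U(r)=r^2$]: if $X_0\sim\gamma$ and $X_1\sim f\gamma$ are optimally coupled for $W_2$, then for $t\in[0,1]$ the vector $(1-t)X_0+tX_1$ has law $f_t\gamma$, with $\|f_t\|_2^2\le1-t+t\|f\|_2^2$.

### 2.2 Hermite expansion

Let $\operatorname{Sym}$ denote symmetrization over all indices, which is an orthogonal projection. Put
$$
S_k:=\operatorname{Sym}(\Delta^{\otimes k}),\qquad \alpha_k:=2^{-k}\binom{2k}{k}^{1/2}\le1,\qquad u_{2k}:=\alpha_k\,\mathbb ES_k .
$$
In particular,
$$
\|u_2\|^2=\tfrac12\|\mathbb E\Delta\|^2,\qquad\|u_4\|^2=\tfrac1{24}\|\kappa\|^2.\tag{2.1}
$$

**Lemma 1.** *Under Assumption 1, almost surely $\|S_k\|\lesssim90^{-k}$ for all $k\ge0$. The law of $F$ is $(1+g)\gamma$, where $\|g\|_2\lesssim1$ and*
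$$
g=\sum_{k\ge1}g_k,\qquad g_k=\frac{I_{2k}(u_{2k})}{\sqrt{(2k)!}}.
$$
*Moreover, $\Psi(t)=\sum_{k\ge1}t^k\|u_{2k}\|^2$.*

*Proof.* For symmetric $M$ with $\|M\|_{op}<1$, let $L_M$ be the density of $\mathcal N_d(0,I+M)$ with respect to $\gamma$. Gaussian integration gives
$$
\int L_ML_{M'}\,d\gamma=\det(I-MM')^{-1/2},\qquad\int L_M(x)\,e^{\langle y,x\rangle-\|y\|^2/2}\,\gamma(dx)=e^{\langle y,My\rangle/2}.
$$
The second identity shows that $L_M=\sum_kI_{2k}(\operatorname{Sym}M^{\otimes k})/(2^kk!)$. The first, with $M=M'=95\Delta$, gives
$$
\alpha_k^2\,95^{2k}\|S_k\|^2\le\det(I-95^2\Delta^2)^{-1/2}\lesssim1,
$$
because $-\log(1-x)\le3x$ on $[0,0.95^2]$. Since $\alpha_k^2\ge1/(2k+1)$, the bound on $S_k$ follows. Averaging the expansion of $L_\Delta$ gives the claims about $g$. Taking $M=t\Delta$ and $M'=\Delta'$ gives the series for $\Psi$. ∎

### 2.3 Bounds on second moments

In this subsection $\Delta$ is any square-integrable random symmetric matrix. Define the self-adjoint operator $\Phi X:=\mathbb E[\Delta X\Delta]$ on all $d\times d$ matrices. As operators on symmetric matrices,
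$$
\kappa=\Sigma+2\Phi.\tag{2.2}
$$
Expanding (1.2) gives
$$
\|\Sigma\|^2=\mathbb E\langle\Delta,\Delta'\rangle^2,\qquad\|\kappa\|^2=3\|\Sigma\|^2+6\,\mathbb E\operatorname{tr}(\Delta\Delta'\Delta\Delta').\tag{2.3}
$$
The last term can be negative. The next lemma shows that this cancellation does not affect the control of operator norms.

**Lemma 2.** *One has $\|\Sigma\|_{op}\le2\|\kappa\|$, $\|\Phi\|_{op}\le\frac12\|\kappa\|$ and $2\operatorname{tr}\Sigma\le d\|\kappa\|$. Consequently,*
$$
\|\Sigma\|^2\le2\|\kappa\|\operatorname{tr}\Sigma\le d\|\kappa\|^2.\tag{2.4}
$$

*Proof.* For $X\succeq0$, both terms on the left of
$$
\langle X,\Sigma X\rangle+2\langle X,\Phi X\rangle=\langle X,\kappa X\rangle\le\|\kappa\|\|X\|^2
$$
are nonnegative. Splitting a symmetric matrix into its positive and negative parts gives the first bound. Taking $X=I$ gives the third.

For the second, let $X=\sum_i s_ix_iy_i^T$ be a singular value decomposition. Set $X_1=\sum_i s_ix_ix_i^T$ and $X_2=\sum_i s_iy_iy_i^T$. Then
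$$
|\langle X,\Phi X\rangle|=\Big|\sum_{i,j}s_is_j\,\mathbb E\big[(x_i^T\Delta x_j)(y_i^T\Delta y_j)\big]\Big|\le\frac{\langle X_1,\Phi X_1\rangle+\langle X_2,\Phi X_2\rangle}2\le\frac{\|\kappa\|\|X\|^2}2 .
$$
Finally, (2.4) follows from $\|\Sigma\|^2\le\|\Sigma\|_{op}\operatorname{tr}\Sigma$. ∎

## 3 Lower bounds on the entropy and on the distances

We will prove that $\|g\|_4\lesssim\|g\|_2$. Hypercontractivity loses a factor $3^k$ on $g_k$. This would be harmless if the first two terms always dominated the expansion, but Theorem 4(d) shows that they do not. We use instead the fact that $\kappa$ controls certain operator norms of every $u_{2k}$.

For a symmetric tensor $v$ of order $n$, let $\|v\|_{(r)}$ be its operator norm as a $d^r\times d^{n-r}$ matrix. The next two lemmas are proved in Section 5.2.

**Lemma 3.** *Under Assumption 1, $\|u_{2k}\|_{(r)}\lesssim90^{-k}\|\kappa\|$ for all $k\ge2$ and $2\le r\le2k-2$.*

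**Lemma 4.** *Let $\varepsilon=90^{-1/2}$ and $B>0$. For $n=4,6,8,\dots$, let $v_n$ be a symmetric tensor of order $n$. Suppose that*
$$
\sum_n\|v_n\|^2\le1,\qquad\|v_n\|_{(r)}\le B\varepsilon^n\quad(2\le r\le n-2).
$$
*Then $h=\sum_nI_n(v_n)/\sqrt{n!}$ satisfies $\|h\|_4\le C(B)$, where $C(B)$ depends only on $B$.*

*Proof of Theorem 2.* For $s\in\{0,1\}$, put $\chi_s^2:=\sum_{k\ge1}(2k)^{-s}\|u_{2k}\|^2$. By Lemma 1,
$$\chi_0^2=\Psi(1),\qquad 2\chi_1^2=\int_0^1\Psi(t)\,\frac{dt}t .$$
We may assume $g\ne0$.

By (2.1), $\|\kappa\|\le10\chi_s$. Lemma 3 then shows that the tensors $v_n=n^{-s/2}u_n/\chi_s$, $n\ge4$, satisfy the hypotheses of Lemma 4 with $B\lesssim1$. So does any truncation of this sequence. Treating $g_1$ by (P1), we obtain
$$
\Big\|\sum_{k=1}^m(2k)^{-s/2}g_k\Big\|_4\lesssim\chi_s,\qquad1\le m\le\infty.\tag{3.1}
$$

Take $s=0$. Hölder's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ gives $2d_{TV}(F,G)=\|g\|_1\gtrsim\chi_0$. Together with (P3), this proves the statements on $d_{TV}$ and $D$.

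If $\varphi=\sum_n\varphi_n$ is a chaos decomposition, then $\|\nabla\varphi\|_2^2=\sum_nn\|\varphi_n\|_2^2$. Hence (P4) gives $W(F,G)\le2\chi_1$.

For the converse, let $Y=\sum_{k\le m}g_k/(2k)$ with $m$ finite, and couple $F$ and $G$ optimally. Integrate $\nabla Y$ along the segment from $G$ to $F$, and apply the Cauchy–Schwarz inequality twice. With $f_t$ as in (P5),
$$
\sum_{k\le m}\frac{\|g_k\|_2^2}{2k}=\mathbb E[Y(F)-Y(G)]\le W(F,G)\,\|\nabla Y\|_4\,\sup_{t\in[0,1]}\|f_t\|_2^{1/2}.
$$
The last factor is $\lesssim1$ by (P5) and Lemma 1. By (P2) and (3.1) with $s=1$, we have $\|\nabla Y\|_4\lesssim\chi_1$. Letting $m\to\infty$ gives $\chi_1\lesssim W(F,G)$. ∎

## 4 Extremal conditionally Gaussian laws

### 4.1 Proof of Theorem 3

By Theorem 2 and Lemma 1,
$$
\|u_2\|^2+\|u_4\|^2+\|u_6\|^2\lesssim\rho^2\lesssim\sum_{k\ge1}\|u_{2k}\|^2.\tag{4.1}
$$
For $j\in\{2,4\}$ and $k\ge j$, we have $S_k=\operatorname{Sym}(\Delta^{\otimes j}\otimes S_{k-j})$. Writing $S'_k$ for the tensors built from $\Delta'$, we get
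$$
\|u_{2k}\|^2\le\mathbb E\big[\langle\Delta,\Delta'\rangle^j\langle S_{k-j},S'_{k-j}\rangle\big]\lesssim90^{-2k}\,\mathbb E\langle\Delta,\Delta'\rangle^j.\tag{4.2}
$$
Part (a) follows from (2.1), (2.3), (4.1) and (4.2) with $j=2$.

For (b), write $\Sigma=\sum_i\lambda_iB_i\otimes B_i$, with $\lambda_i>0$ and orthonormal symmetric matrices $B_i$.

*The lower end.* Let $\Delta^-=\sum_i\sqrt{\lambda_i}\,\xi_iB_i$, where the $\xi_i$ are independent uniform signs. Its second moment tensor is $\Sigma$, and $\|\Delta^-\|^2=\operatorname{tr}\Sigma$. By symmetry, $u_2=u_6=0$. By (2.4),
$$
\mathbb E\langle\Delta^-,(\Delta^-)'\rangle^4=\mathbb E\Big(\sum_i\lambda_i\xi_i\Big)^4\le3\|\Sigma\|^4\le\|\kappa\|^2.
$$
Thus (4.1) and (4.2) with $j=4$ give $\rho\asymp\|\kappa\|$.

*The upper end.* Let $\eta=1/200$, and fix signs $s_i$. Let $\Delta^+$ take the values
$$
2\eta s_iB_i\ \text{ with probability }\frac{\lambda_i}{6\eta^2},\qquad-\eta s_iB_i\ \text{ with probability }\frac{\lambda_i}{3\eta^2},
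$$
and the value $0$ otherwise. The displayed probabilities sum to at most $1/5$. The first three moment tensors of $\Delta^+$ are $0$, $\Sigma$ and $\eta\sum_is_i\lambda_iB_i^{\otimes3}$.

Counting the fifteen pairings of six indices gives
$$
15\|\operatorname{Sym}B_i^{\otimes3}\|^2=1+6\operatorname{tr}B_i^4+8\operatorname{tr}B_i^6\ge1.
$$
The average of $\|\sum_is_i\lambda_i\operatorname{Sym}B_i^{\otimes3}\|^2$ over all choices of signs is therefore at least $\|\Sigma\|^2/15$. For some choice, $\|u_6\|\gtrsim\|\Sigma\|$. By (4.1) and part (a), $\rho\asymp\|\Sigma\|$. ∎

### 4.2 An example from finite geometry

We now make the two terms in the formula (2.3) for $\|\kappa\|^2$ almost cancel.

**Proposition 1.** *Let $q=2^j\ge2$, $d=2q^2$ and $r=(q-1)(q^2+1)$. There is a positive semi-definite operator $\Sigma_q$, whose range consists of Hermitian matrices on $\mathbb C^{q^2}=\mathbb R^d$, such that, with $\kappa_q$ defined by (1.2),*
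$$
\operatorname{tr}\Sigma_q=rd,\qquad\|\Sigma_q\|^2=rd^2,\qquad\|\kappa_q\|^2=6rd(q-1).
$$
*There is also a finitely valued random matrix $X\succeq0$ of real rank $2q$, with $\mathbb EX=I$ and $\mathbb E[(X-I)^{\otimes2}]=\Sigma_q/(q^2+1)$.*

*Proof.* Let $V=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, and write $\bar c=c^q$. The form
$$
\omega\big((a,b,c),(a',b',c')\big)=ab'+a'b+c\bar c'+\bar cc'
$$
is $\mathbb F_q$-bilinear, alternating and nondegenerate. Put $e_c=(1,c\bar c,c)$ for $c\in\mathbb F_{q^2}$, and $e_\infty=(0,1,0)$. These $q^2+1$ vectors represent the points of an elliptic quadric. No two distinct ones are orthogonal, because
$$
\omega(e_c,e_{c'})=(c+c')^{q+1},\qquad\omega(e_c,e_\infty)=1\qquad(c,c'\in\mathbb F_{q^2}).
$$
In particular, the cone $S=\{te_c:t\in\mathbb F_q\setminus\{0\},\ c\in\mathbb F_{q^2}\cup\{\infty\}\}$ has $r$ elements.

Let $\psi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. For $u\in S$,
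$$
\sum_{v\in S}\psi(\omega(u,v))=q-1-q^2.\tag{4.3}
$$
Indeed, the line through $u$ contributes $q-1$, and each of the other $q^2$ lines contributes $-1$.

The form $\operatorname{Tr}\omega$ is nondegenerate and alternating on $V\cong\mathbb F_2^{4j}$. A symplectic basis therefore labels the $2j$-fold Kronecker products of the four Pauli matrices by the elements of $V$. This gives Hermitian matrices $P_u$ of size $q^2$, with $P_0=I$, such that
$$
P_u^2=I,\qquad P_uP_v=\psi(\omega(u,v))P_vP_u,\qquad P_uP_v\in\{\pm1,\pm i\}P_{u+v}.
$$
Moreover, $P_u$ is traceless for $u\ne0$. Regard these as real symmetric matrices of size $d$. Then
$$\langle P_u,P_v\rangle=d\,\mathbf 1_{\{u=v\}},\qquad\operatorname{tr}(P_uP_vP_uP_v)=d\,\psi(\omega(u,v)).$$

Set $\Sigma_q=\sum_{u\in S}P_u\otimes P_u$. The first two identities of the proposition are immediate. Apply (2.3) to $\sqrt r\,P_u$, with $u$ uniform in $S$. By (4.3),
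$$
\|\kappa_q\|^2=3rd^2+6rd(q-1-q^2)=6rd(q-1).
$$

For fixed $c$, the matrices $P_{te_c}$ commute. By taking products over an $\mathbb F_2$-basis of $\mathbb F_q$, we can change their signs so that $t\mapsto P_{te_c}$ is a homomorphism from $(\mathbb F_q,+)$. This leaves $\Sigma_q$ unchanged. Choose $c$ and $a\in\mathbb F_q$ uniformly and independently, and let
$$X=\sum_{t\in\mathbb F_q}\psi(at)P_{te_c}.$$
Then $X^2=qX$ and $\operatorname{tr}X=d$, so $X\succeq0$ has rank $d/q=2q$. The formulas for its moments follow from the orthogonality of characters. ∎

### 4.3 Proof of Theorem 4

(a) Suppose there are $m\ge2$ blocks, and let $\Sigma_0,\kappa_0$ be the tensors of $\Delta_0$. By (2.3),
$$
\|\Sigma\|^2=m^2\|\Sigma_0\|^2,\qquad\|\kappa\|^2=3m(m-1)\|\Sigma_0\|^2+m\|\kappa_0\|^2.\tag{4.4}
$$
Hence $\|\Sigma\|\le\|\kappa\|$, and (1.3) gives the claim.

(b) Combine (1.3) and (2.4) with $\operatorname{tr}\Sigma\le R^2$.

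(c) Let $\mathcal H$ be the real space of Hermitian matrices. It contains the range of $\Sigma$ and is preserved by $\Phi$, hence also by $\kappa$. In this paragraph the three operators are restricted to $\mathcal H$, while $\|\kappa\|$ keeps its meaning.

Let $U=\Delta_1\Delta_2\Delta_3$ be a product of independent copies of $\Delta$. The complexification of $\Phi^3$ is the map $X\mapsto\mathbb E[UXU^*]$ on all complex matrices. Therefore
$$
\operatorname{tr}\Phi^3=\mathbb E|\operatorname{tr}_{\mathbb C}U|^2\ge0.
$$
Let $\Phi_\pm$ be the positive and negative parts of $\Phi$, and let $|\cdot|_3$ be the Schatten 3-norm. The last display says that $|\Phi_-|_3\le|\Phi_+|_3$.

By (2.2), $2\Phi\preceq\kappa$. Monotonicity of eigenvalues then gives $2|\Phi_+|_3\le|\kappa|_3\le\|\kappa\|$. Since $0\preceq\Sigma\preceq\kappa+2\Phi_-$, it follows that $|\Sigma|_3\le2\|\kappa\|$. The Cauchy–Schwarz inequality yields
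$$
\|\Sigma\|^4\le\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^3\le8\|\kappa\|^3\operatorname{tr}\Sigma .
$$
Conclude using (1.3) and $\operatorname{tr}\Sigma\le\min\{R^2,d\|\kappa\|/2\}$.

(d) Apply Theorem 3(b) to $\Sigma=10^{-5}\Sigma_q/(rd)$. By Proposition 1,
$$
\|\Sigma\|\asymp r^{-1/2}\asymp d^{-3/4},\qquad\|\kappa\|\asymp\sqrt{q/(rd)}\asymp d^{-1}.
$$
The matrices $\Delta^\pm$ lie in the range of $\Sigma_q$, so they are circular. ∎

## 5 Appendix

### 5.1 Proof of Theorem 5

Let $\phi_p(w,b)\in\mathbb R^d$ be the image under $\Lambda$ of the function $x\mapsto\sigma(\langle w,x_p\rangle+b)$. Given the hidden parameters, $F_1$ and $F_2$ are independent centered Gaussian vectors. Their conditional covariance is the average of $n$ independent copies of
$$X=\sum_{p=1}^P\phi_p\phi_p^T,$$
which has rank at most $P$. After whitening, $\mathbb EX=I$. Let $\Sigma_0,\kappa_0$ be the tensors of $\Delta_0=X-I$.

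*The limits.* Here $O(\cdot)$ may depend on the network and on $\Lambda$. The deviation $\Delta$ of $F_1$ is centered and has second moment tensor $\Sigma_0/n$. Since $X$ has all moments, $\mathbb E\|\Delta\|^s=O(n^{-s/2})$ for every $s\ge2$.

The truncation of Remark 1 therefore changes $d_{TV}$ and the first two moments by $O(n^{-2})$. After truncation,
$$\sum_{k\ge3}\|u_{2k}\|\le2\,\mathbb E\|\Delta\|^3=O(n^{-3/2}).$$
By Lemma 1, $ng\to I_4(\kappa_0)/24$ in $L^2(\gamma)$. Hence $c_1=\|I_4(\kappa_0)\|_1/48$. By (P1) and Hölder's inequality, $c_1\asymp\|\kappa_0\|$.

The same argument applies to $\Delta\oplus\Delta$. With (4.4) and $\|\kappa_0\|\le3\|\Sigma_0\|$, it gives $c_2\asymp\|\Sigma_0\|$. The inequality $c_1\le c_2$ follows by taking a marginal.

*The upper bound.* We claim that $\|\Sigma_0\|^2\le2P\|\kappa_0\|^2$. For $d\le2P$ this follows from (2.4), so let $d>2P$. The rank condition gives
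$$
\operatorname{tr}\Sigma_0=\mathbb E\operatorname{tr}X^2-d\ge\frac{d^2}P-d\ge\frac{d^2}{2P}.
$$
By Lemma 2,
$$4(\operatorname{tr}\Sigma_0)^2\le d^2\|\kappa_0\|^2\le2P\|\kappa_0\|^2\operatorname{tr}\Sigma_0,$$
so $2\operatorname{tr}\Sigma_0\le P\|\kappa_0\|^2$. Next, let $\Delta_0'$ be an independent copy of $\Delta_0$. Since $X\succeq0$ and $\mathbb E\Delta_0=0$,
$$
0\le\mathbb E\operatorname{tr}(X\Delta_0'X\Delta_0')=\operatorname{tr}\Sigma_0+\mathbb E\operatorname{tr}(\Delta_0\Delta_0'\Delta_0\Delta_0').
$$
Inserting this in (2.3) gives
$$\|\Sigma_0\|^2\le\tfrac13\|\kappa_0\|^2+2\operatorname{tr}\Sigma_0\le2P\|\kappa_0\|^2 .$$

*Sharpness.* Let $\sigma=\tanh$ and $C_b=0$, and let $\xi$ be the first coordinate of $w$. Consider the input whose $p$th patch is $(t,0,\dots,0)$ and whose other patches vanish. Evaluation at this input contributes $\tanh(t\xi)$ to $\phi_p$, and zero to every $\phi_{p'}$ with $p'\ne p$. By choosing $\Lambda$, we can therefore make the coordinates of $\phi_1,\dots,\phi_P$ arbitrary elements of
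$$\mathcal T=\operatorname{span}\{\tanh(t\xi):t\in\mathbb R\}.$$

The $k$th difference quotients in $t$ at $0$ converge in $L^4$ to $\tanh^{(k)}(0)\,\xi^k$, by dominated convergence. The coefficient is nonzero for every odd $k$. As polynomials are dense in Gaussian $L^4$, the space $\mathcal T$ is dense among the odd functions of $\xi$ in $L^4$.

Let $q$ be the largest power of two with $2q\le P$. Realize the matrix $X$ of Proposition 1 as a function of $|\xi|$, and factor it as $\sum_{p\le P}\phi_p\phi_p^T$. Multiplying each $\phi_p$ by $\operatorname{sign}\xi$ makes the factors odd and leaves $X$ unchanged. For this $X$,
$$
\frac{\|\Sigma_0\|^2}{\|\kappa_0\|^2}=\frac d{6(q-1)}>\frac q3>\frac P{12}.
$$
Near this point, $K$ is invertible and the whitened tensors $\Sigma_0,\kappa_0$ depend continuously on $(\phi_p)\in L^4$. A close approximation from $\mathcal T$ gives an observation with $\kappa_0\ne0$ and $\|\Sigma_0\|^2\ge P\|\kappa_0\|^2/12$. ∎

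### 5.2 Proofs of the results in Section 3

#### 5.2.1 Proof of Lemma 3

It suffices to bound $|\mathbb E\langle S_k,X\otimes Y\rangle|$ for deterministic symmetric unit tensors $X,Y$ of orders $r$ and $2k-r$.

The quantity $\langle S_k,X\otimes Y\rangle$ is an average over the pairings of the $2k$ indices, each pair being contracted with $\Delta$. Fix a pairing with $a$ pairs inside $X$, $b$ pairs inside $Y$, and $c$ pairs joining $X$ to $Y$. Let $\tau$ be its value. We show that $|\mathbb E\tau|\lesssim90^{-k}\|\kappa\|$. Below, $\boxtimes$ is the Kronecker product of matrices, and the tensors $S_j$ are regarded as column vectors.

*Case $c\le1$.* Both $2a+c$ and $2b+c$ are at least $2$, so $a,b\ge1$. Let $X[\Delta]$ be the contraction of two indices of $X$ with $\Delta$. By the symmetry of $X$ and $Y$,
$$
\tau=\big\langle X[\Delta],\,Z\,Y[\Delta]\big\rangle,\qquad Z=\Delta^{\boxtimes c}\boxtimes S_{a-1}S_{b-1}^T .
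$$
By Lemma 1, $\|Z\|_{op}\lesssim90^{-k}$. Summing over the matrix slices of $X$ gives $\mathbb E\|X[\Delta]\|^2\le\|\Sigma\|_{op}$, and likewise for $Y$. The Cauchy–Schwarz inequality and Lemma 2 finish this case.

*Case $c\ge2$.* Now $\mathbb E\tau=\langle X,TY\rangle$, where
$$
T=\mathbb E[\Delta\boxtimes\Delta\boxtimes Z],\qquad Z=\Delta^{\boxtimes(c-2)}\boxtimes S_aS_b^T .
$$
Again $\|Z\|_{op}\le\zeta$ for a deterministic $\zeta\lesssim90^{-k}$. Take independent copies $(\Delta_i,Z_i)$ of $(\Delta,Z)$. For every $\ell\ge1$,
$$
\begin{aligned}
\operatorname{tr}\big[(T^TT)^\ell\big]&=\mathbb E\Big[\big(\operatorname{tr}(\Delta_1\cdots\Delta_{2\ell})\big)^2\operatorname{tr}\big(Z_1^TZ_2\cdots Z_{2\ell-1}^TZ_{2\ell}\big)\Big]\\
&\le d^{2k}\zeta^{2\ell}\,\mathbb E\Big[\big(\operatorname{tr}(\Delta_1\cdots\Delta_{2\ell})\big)^2\Big]=d^{2k}\zeta^{2\ell}\operatorname{tr}\Phi^{2\ell}.
\end{aligned}
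$$
The last equality holds because $\mathbb E[\Delta\boxtimes\Delta]$ is the matrix of $\Phi$. Taking $2\ell$th roots and letting $\ell\to\infty$ gives $\|T\|_{op}\le\zeta\|\Phi\|_{op}$. Lemma 2 finishes this case as well. ∎

#### 5.2.2 Proof of Lemma 4

By Fatou's lemma, we may assume that only finitely many $v_n$ are nonzero.

*Step 1: one-index contractions.* Define the symmetric $d\times d$ matrix
$$N=\sum_nn\,v_n\otimes_{n-1}v_n,$$
where $\otimes_{n-1}$ contracts $n-1$ indices. We show that $\|N\|$ is bounded in terms of $B$.

Suppose $N\neq0$ and put $M=N/\|N\|$. Let $M^{(j)}$ denote the action of $M$ on the $j$th index of a tensor. Then $\|N\|=\sum_n\langle v_n,\sum_{j\le n}M^{(j)}v_n\rangle$. By the Cauchy–Schwarz inequality,
$$
\|N\|^2\le\sum_n\Big\|\sum_{j\le n}M^{(j)}v_n\Big\|^2=\langle N,M^2\rangle+\sum_nn(n-1)\big\langle v_n,M^{(1)}M^{(2)}v_n\big\rangle .
$$
Since $\|M\boxtimes M\|=1$, we have $\|M^{(1)}M^{(2)}v_n\|\le\|v_n\|_{(2)}$. Thus
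$$\|N\|^2\le\|N\|+B\sum_nn^2\varepsilon^n,$$
which bounds $\|N\|$.

*Step 2: diagrams.* By the diagram formula [Ja], the expectation of a product of multiple integrals is the sum of the contractions given by all pairings of indices with no pair inside a factor.

Group the pairings according to the loopless multigraph $m=(m_{ij})$ that they induce on $\{1,2,3,4\}$. Its degrees $n_i=\sum_jm_{ij}$ are even and at least $4$. A given $m$ arises from $\prod_in_i!/\prod_{i<j}m_{ij}!$ pairings. Therefore
$$
\int h^4\,d\gamma=\sum_mw_1w_2w_3w_4\,T(m),\qquad w_i=\Big(\frac{n_i!}{\prod_{j\ne i}m_{ij}!}\Big)^{1/2}\le3^{n_i/2},
$$
where $T(m)$ is the contraction of $v_{n_1},\dots,v_{n_4}$ along the edges of $m$.

Call a vertex $i$ *concentrated* if $m_{ij}\ge n_i-1$ for some $j$. This $j$ is unique, and we call it the *partner* of $i$. Otherwise call $i$ *split*.

If $i$ is split, its largest multiplicity $m_{ij}$ lies in $[2,n_i-2]$. Contracting $v_{n_i}$ with $v_{n_j}$ along these edges gives a tensor of norm at most $\|v_{n_i}\|_{(m_{ij})}$. Contracting with the other two tensors cannot increase this norm. Hence
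$$
|T(m)|\le B\varepsilon^{n_i}\qquad\text{for every split vertex }i.\tag{5.1}
$$

Suppose that $i$ and its partner $j$ are both concentrated. Since $m_{ij}\ge3$, the partner of $j$ is $i$. The degrees $n_i,n_j$ are even and lie in $\{m_{ij},m_{ij}+1\}$, so they are equal. Call $\{i,j\}$ a *couple*. A couple is *closed* if no edge leaves it. Otherwise it is *open*, and exactly one edge leaves each of its two vertices.

Contract the two tensors of a couple, multiply by $w_iw_j$, and sum over the common degree. The result is $\sum_n\|v_n\|^2\le1$ for a closed couple, and the matrix $N$ for an open one.

*Step 3: summation.* There are three kinds of multigraph.

(i) *Two couples.* They are either both closed or both open. The total contribution is at most $3+6\|N\|^2$.

(ii) *Exactly one couple.* It must be open, and its two outgoing edges must end at the same vertex, since otherwise the remaining two vertices would form a couple. If that vertex has degree $n$, the fourth vertex has degree $n-2$ and is joined only to it. There are $12$ labelings, so the total contribution is
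$$
12\sum_{n\ge6}\sqrt{n(n-1)}\,\langle v_n,N\otimes v_{n-2}\rangle\le12B\|N\|\sum_nn\varepsilon^n .
$$

(iii) *No couple.* Each concentrated vertex $i$ then has a split partner $j$, and $n_i\le m_{ij}+1<n_j$. So the largest degree $n$ is attained at a split vertex. There are at most $(n+1)^6$ multigraphs with largest degree $n$, and each has weight at most $9^n$. By (5.1), the total contribution is at most
$$B\sum_n(n+1)^6(9\varepsilon)^n,$$
which is finite because $9\varepsilon<1$.

By Step 1, all three contributions are bounded in terms of $B$ alone. ∎

## References

[Ce] L. Celli, *Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs*, arXiv:2605.24072.

[CP] L. Celli, G. Peccati, *Entropic bounds for conditionally Gaussian vectors and applications to neural networks*, arXiv:2504.08335.

[DMPR] S. Davies, A. Mazumdar, S. Pal, C. Rashtchian, *Lower bounds on the total variation distance between mixtures of two Gaussians*, arXiv:2109.01064.

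[DMR] L. Devroye, A. Mehrabian, T. Reddad, *The total variation distance between high-dimensional Gaussians with the same mean*, arXiv:1810.08693.

[EL] C. Elphick, W. Linz, *Symmetry and asymmetry between positive and negative square energies of graphs*, Electron. J. Linear Algebra 40 (2024).

[FHMNP] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati, *Quantitative CLTs in deep neural networks*, arXiv:2307.06092.

[IS] Yu. Ingster, I. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, 2003.

[Ja] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[JG] J. Jung, C. Gao, *Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures*, arXiv:2602.03202.

[JPW] Z. Jia, Y. Polyanskiy, Y. Wu, *Entropic characterization of optimal rates for learning Gaussian mixtures*, arXiv:2306.12308.

[LM] J. Lee, C. Ma, *Dimension-free comparison inequalities between f-divergences for Gaussian location mixtures*, arXiv:2610.25070.

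[NP] I. Nourdin, G. Peccati, *The optimal fourth moment theorem*, Proc. Amer. Math. Soc. 143 (2015).

[Nu] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[NuP] D. Nualart, G. Peccati, *Central limit theorems for sequences of multiple stochastic integrals*, Ann. Probab. 33 (2005).

[Pe] R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance*, ESAIM Control Optim. Calc. Var. 24 (2018).

[Pi] G. Pisier, *Quadratic forms in unitary operators*, Linear Algebra Appl. 267 (1997).

[RST] E. Räty, B. Sudakov, I. Tomon, *Positive discrepancy, MaxCut, and eigenvalues of graphs*, preprint, 2023.

[Sh] D. B. Shapiro, *Compositions of Quadratic Forms*, de Gruyter, 2000.

[SLP] M. Saniga, P. Lévay, P. Pracna, *Charting the real four-qubit Pauli group via ovoids of a hyperbolic quadric of PG(7,2)*, arXiv:1202.2973.

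[Tr] D. Trevisan, *Wide deep neural networks with Gaussian weights are very close to Gaussian processes*, arXiv:2312.11737.

[Vi] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[Zh] S. Zhang, *Extremal values for the square energies of graphs*, arXiv:2409.15504.
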